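# On the Completeness of Symbolic Models for Approximate Diagnosability with Quantized Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when approximate diagnosability of a discrete-time system, with unknown inputs in a compact set and a fixed output quantizer, can be checked on a finite symbolic model. De Santis, Pola and Di Benedetto stated a two-way transfer theorem for incrementally stable systems. We show that both directions fail as stated. We then prove a replacement that needs no margin on the measurements and whose loss of accuracy is arbitrarily small. The transfer from the model to the system holds for all continuous systems with bounded reachable set. The converse holds in three cases. The first consists of generic nonlinear systems on a cube, in the uniform topology, with no isolated inputs and no stability requirement. The second consists of stable linear systems with convex initial and input sets, the former containing the origin and the latter having it in its relative interior, for all but countably many quantization steps. The third consists of nilpotent linear systems with convex initial and input sets, for every step. In the third case, allowing the input set to be a finite union of polytopes makes the problem undecidable, whatever loss of accuracy is accepted.

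**keywords:** approximate diagnosability, quantized systems, symbolic models, completeness, undecidability.

## I. Introduction

A fault monitor sees a plant only through its sensors. Before designing one, it is therefore useful to know whether the measurements reveal every fault within a bounded time. This property, diagnosability, was formalized for discrete-event systems in [1]; see [2], [3] for tests on finite systems. De Santis, Pola and Di Benedetto [4] introduced an approximate version for nonlinear systems with unknown inputs and outputs quantized with parameter $\eta$. An alarm must follow a visit to a faulty set $F$, and may be raised only after a recent visit to the $\rho$-neighborhood of $F$. Their main theorem [4, Theorem 1] asserts that, under incremental stability, this property passes in both directions between the system and an approximately bisimilar symbolic model. The accuracy lost in each direction is at least $2\eta$.

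The closest later work replaces the quantizer by a bound on the measurement error. In [5], diagnosability is transferred along approximate simulations, with the abstraction error absorbed into that bound. In [6], barrier certificates give sufficient conditions for diagnosability with a prescribed delay, and for its failure. For control synthesis, abstractions that are complete up to a perturbation of the dynamics are constructed in [7]. Fixed quantizers are considered in [8], [9], for observability and invertibility of linear systems with finitely many inputs. To our knowledge, none of these works shows that a system which is diagnosable *through its given quantizer* has a diagnosable symbolic model.

The difficulty is that nearby trajectories need not have the same quantized outputs. For this reason both statements of [4, Theorem 1] fail, already for planar linear systems (Example 1). In this paper we keep the diagnosability notion and the sensor of [4], and use the standard quotient models [10] on grids that refine the quantizer. We obtain the following results.

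- Diagnosability passes from these models to any continuous system with bounded reachable set. This is the easy direction.
- The converse holds, with arbitrarily small loss and no measurement margin, in the three cases of Theorem 1: generic nonlinear systems on a cube with no isolated inputs; stable linear systems with convex constraints around the origin, for all but countably many $\eta$; and nilpotent linear systems with convex constraints, for every $\eta$. In the last case a grid size polynomial in the loss suffices.
- No computable family of finite models gives both directions for all the systems considered in [4] (Theorem 2).

The main new step is Lemma 5. It moves trajectories that are nearly indistinguishable to trajectories with identical quantized outputs, by an amount independent of the time horizon. It applies even if there are fewer inputs than outputs, so that measurement errors cannot be reproduced by inputs.

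Section II fixes notation. Section III recalls approximate diagnosability and gives the counterexample. Section IV constructs the symbolic models and proves the two theorems. Section V concludes.

## II. Notation and preliminary definitions

The set $\mathbb N$ includes $0$, and $[a;b]=[a,b]\cap\mathbb Z$. We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, $x_j$ for the $j$-th coordinate of $x$, and $\mathcal B_\varepsilon(x)$ for the closed ball of radius $\varepsilon$. For $E\subseteq\mathbb R^n$ and $t,\Delta\in\mathbb N$, set
$$E^{+\varepsilon}=\bigcup_{x\in E}\mathcal B_\varepsilon(x),\qquad E^{-\varepsilon}=\{x:\mathcal B_\varepsilon(x)\subseteq E\},\qquad W_\Delta(t)=[\max\{t-\Delta,0\};t].$$
The *$\varepsilon$-relaxation* of a pair of sets is $(F,G)_\varepsilon=(F^{-\varepsilon},G^{+\varepsilon})$. Relaxing by $\varepsilon$ and then by $\varepsilon'$ is the same as relaxing by $\varepsilon+\varepsilon'$.

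For $\eta>0$, the quantization $[x]_\eta$ is the point of $2\eta\mathbb Z^n$ with $x-[x]_\eta\in[-\eta,\eta)^n$. The odd multiples of $\eta$ are called *thresholds*, and the sets $[(2k-1)\eta,(2k+1)\eta)$, $k\in\mathbb Z$, are called *$\eta$-intervals*.

A subset of a complete metric space is *residual* if it contains a countable intersection of open dense sets.

## III. Nonlinear systems and approximate diagnosability

We consider
$$\Sigma:\quad x(t+1)=f(x(t),u(t)),\quad y(t)=[Cx(t)]_\eta,\quad x(0)\in\mathcal X_0\subseteq\mathbb R^n,\quad u(t)\in U\subseteq\mathbb R^m,$$
where $C=[\,I_p\ \ 0\,]$ and only $y$ is observed. The following is assumed throughout.

**Assumption 1.** The sets $\mathcal X_0$ and $U$ are nonempty and compact, and $0\in U$. There is a compact set $K\supseteq\mathcal X_0$ such that $f$ maps $K\times U$ continuously into $K$.

The hypotheses of [4] make the reachable set bounded [4, proof of Proposition 2], so they imply Assumption 1 with $K$ its closure.

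To treat $\Sigma$ and its models together, we call *system* a tuple $S=(X,X_0,\to,H)$. Here $X_0\subseteq X\subseteq\mathbb R^n$, every state has a successor under the relation $\to$, and $H(x)$ is a nonempty set of outputs. A *run* is a sequence $x(0)\to\dots\to x(T)$ with $x(0)\in X_0$. It *produces* the word $y$ if $y(t)\in H(x(t))$ for all $t\in[0;T]$. We regard $\Sigma$ as a system with $X=K$ and $H(x)=\{[Cx]_\eta\}$, and also call its runs trajectories.

**Definition 1.** Let $F,G\subseteq\mathbb R^n$. A system is *$(F,G)$-diagnosable with delay $\Delta$* if there is a map $\mathcal D$ from finite output words to $\{0,1\}$, equal to $0$ on words of length one, such that the following hold whenever a run $x$ on $[0;T]$ produces $y$:

- if $x$ first visits $F$ at a time $\tau\le T-\Delta$, then $\mathcal D(y|_{[0;\tau+\Delta]})=1$;
- if $t$ is the first time with $\mathcal D(y|_{[0;t]})=1$, then $x$ visits $G$ during $W_\Delta(t)$.

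It is *$(F,G)$-diagnosable* if this holds for some $\Delta\in\mathbb N$.

When $F\cap\mathcal X_0=\varnothing$ and $G=F^{+\rho}$, this is the $(\rho,F)$-diagnosability of [4].

The model used in [4] has transitions $\xi\to[f(\xi,v)]_\eta$ with $v\in[U]_\mu$. Its precision $\varepsilon$ is subject to
$$L\eta+\sigma(\mu)\le\lambda(\underline\alpha(\varepsilon)),\qquad \overline\alpha(\eta)\le\underline\alpha(\varepsilon),\tag{1}$$
where $\underline\alpha,\overline\alpha,\lambda,\sigma$ are the comparison functions of an incremental Lyapunov function $V$ with Lipschitz constant $L$. Theorem 1 of [4] includes the following two claims.

1. If the model is $(0,F^{+\varepsilon})$-diagnosable, then $\Sigma$ is $(\rho,F)$-diagnosable for all $\rho>2\varepsilon$.
2. If $\Sigma$ is $(0,F)$-diagnosable and $F^{-\varepsilon}$ contains a grid point, then the model is $(k\eta,F^{-\varepsilon})$-diagnosable for all integers $k>\lceil2\varepsilon/\eta\rceil$.

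**Example 1.** Let $n=2$, $p=1$, $\eta=1$, $\mathcal X_0=\{0\}$, $U=\{0,w\}$, $F=\{x:x_2\ge50\}$, and
$$f(x,u)=(x_2/d,\ u),\qquad d\ge100.$$
We may take $V(x,x')=\|x-x'\|$, $L=2$, $\lambda(s)=0.99s$, and the identity for $\underline\alpha,\overline\alpha,\sigma$. Then (1) holds with $\mu=1/4$ and $\varepsilon=3$.

First let $d=100$ and $w=99$. The model rounds $99$ to $100$, and outputs $2$ exactly when the previous state was faulty. So it is $(0,F^{+\varepsilon})$-diagnosable. In $\Sigma$ we have $x_1\in\{0,0.99\}$, and the output is always $0$. Hence $\Sigma$ is not $(\rho,F)$-diagnosable for any $\rho<50$, which contradicts claim 1.

Now let $d=w=100.5$. Then $\Sigma$ outputs $2$ exactly when the previous state was faulty. The model rounds $100.5$ to $100$ and always outputs $0$. This contradicts claim 2 with $k=7$.

## IV. Checking approximate diagnosability

Subsection A characterizes the failure of diagnosability. Subsection B introduces the symbolic models. Subsection C develops the perturbation argument for linear systems, and Subsection D contains the main result and its limits.

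### A. Witnesses and approximate relations

**Definition 2.** A *$\Delta$-witness* for $(F,G)$ consists of:

- a word $y$ on some interval $[0;T]$;
- a run $x$ that produces $y$ and visits $F$ at a time $\tau\le T-\Delta$;
- for each $t\in[1;T]$, a run $z^t$ that produces $y|_{[0;t]}$ and avoids $G$ during $W_\Delta(t)$.

This adapts the pairs of indistinguishable runs used in [2], [3]. The run $z^t$ is allowed to depend on $t$ because an alarm has to refer to a *recent* visit to $G$.

**Lemma 1.** A system is $(F,G)$-diagnosable with delay $\Delta$ if and only if it has no $\Delta$-witness for $(F,G)$.

*Proof.* On the word of a witness, a diagnoser would raise its first alarm at some $t\in[1;T]$. The run $z^t$ then violates the second condition of Definition 1.

Conversely, define $\mathcal D^*(y|_{[0;T]})=1$ if and only if, for some $t\in[1;T]$, all runs producing $y|_{[0;t]}$ visit $G$ during $W_\Delta(t)$. The second condition holds by construction. A violation of the first gives a witness with $T=\tau+\Delta$. ∎

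In particular, diagnosability is preserved when $\Delta$ or $G$ is enlarged, or $F$ is reduced.

Write $S\preceq_\varepsilon S'$ if, whenever a run $x$ of $S$ produces $y$, some run $x'$ of $S'$ produces $y$ and satisfies $\|x(t)-x'(t)\|\le\varepsilon$ for all $t$.

**Lemma 2.** If $S\preceq_\varepsilon S'$ and $S'$ is $(F,G)$-diagnosable with delay $\Delta$, then $S$ is $(F,G)_\varepsilon$-diagnosable with delay $\Delta$.

*Proof.* A point within $\varepsilon$ of a point of $F^{-\varepsilon}$ is in $F$. A point within $\varepsilon$ of a point outside $G^{+\varepsilon}$ is outside $G$. So a witness for $(F,G)_\varepsilon$ in $S$ gives, run by run, a witness for $(F,G)$ in $S'$. ∎

We next verify that Definition 1 can be checked on finite systems.

**Proposition 1.** Let $S$ have $N$ states and single-valued outputs. If $S$ is $(F,G)$-diagnosable, then it is so with delay $2N^32^N$. The property is decidable, and $\mathcal D^*$ is realized by a finite automaton.

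*Proof.* For fixed $\Delta$, store the set of pairs (last state, time since the last visit to $G$) over all runs producing the word read so far. Times above $\Delta$, and the absence of a visit, are stored as $\Delta+1$. With an alarm bit, this gives a finite automaton for $\mathcal D^*$. Existence of a $\Delta$-witness is a reachability question in its product with $S$ and a counter bounded by $\Delta$.

It remains to show that, for $L=N^32^N$, a $2L$-witness gives a $\Delta$-witness for every $\Delta$. Put $t_0=0$, $t_1=T\bmod L$, and $t_{k+1}=t_k+L$ for $k\ge1$, up to $t_J=T$. Let $I_k=[t_{k-1};t_k]$. For $k\ge2$, the run $z^{t_k}$ avoids $G$ on $I_{k-1}\cup I_k$.

Let $E(t)$ be the set of last states of runs producing $y|_{[0;t]}$. Each $I_k$ with $k\ge2$ contains two times at which
$$\big(x(t),\ z^{t_k}(t),\ z^{t_{k+1}}(t),\ E(t)\big)$$
takes the same value; the third entry is omitted for $k=J$. In each such block, insert $\Delta$ further copies of the segment between these times.

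The sets $E$ at the ends of the blocks are unchanged. Hence the lengthened part of $z^{t_k}$ over $I_{k-1}\cup I_k$ extends backwards to a run producing the corresponding prefix of the new word. Every window $W_\Delta(t)$ lies in two consecutive new blocks. The lengthened run $x$ visits $F$ before the last block, whose length is at least $\Delta$. This is a $\Delta$-witness. ∎

### B. Symbolic models

A *mesh* is a number $\kappa=\eta/(2k+1)$ with $k\in\mathbb N$. Every threshold is then an odd multiple of $\kappa$, so
$$[C[x]_\kappa]_\eta=[Cx]_\eta\qquad\text{for all }x.\tag{2}$$

**Definition 3.** The finite system $S_\kappa$ has states $[K]_\kappa$, initial states $[\mathcal X_0]_\kappa$, output $[C\xi]_\eta$ at the state $\xi$, and transitions
$$[x]_\kappa\to[f(x,u)]_\kappa,\qquad x\in K,\ u\in U.$$

**Definition 4.** The models $S_\kappa$ are *complete* for $\Sigma$ if the following holds for all $F,G\subseteq\mathbb R^n$ and $\varepsilon>0$: if $\Sigma$ is $(F,G)$-diagnosable, then $S_\kappa$ is $(F,G)_\varepsilon$-diagnosable for all sufficiently small meshes $\kappa$.

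Call a triple $(F,G,\varepsilon)$ *simple* if $F$ and $G$ are finite unions of closed cubes with rational vertices and $\varepsilon\in(0,1]$ is rational. There are countably many simple triples.

**Lemma 3.** It suffices to verify Definition 4 for simple triples. If the delay is preserved for these, it is preserved for all triples.

*Proof.* Given $(F,G,\varepsilon)$, choose a positive rational $\delta\le\min\{1,\varepsilon/2\}$ and consider the closed cubes of the grid $\delta\mathbb Z^n$. Let $F'$ be the union of those that lie in $F$ and meet $K^{+2}$. Let $G'$ be the union of those that meet $G\cap K$.

Since $F'\subseteq F$ and $G\cap K\subseteq G'$, diagnosability of $\Sigma$ for $(F,G)$ implies diagnosability for $(F',G')$. Moreover
$$F^{-\varepsilon}\cap K^{+1}\subseteq(F')^{-\delta},\qquad (G')^{+\delta}\subseteq G^{+\varepsilon}.$$
So, for $\kappa\le1$, diagnosability of $S_\kappa$ for $(F',G')_\delta$ implies diagnosability for $(F,G)_\varepsilon$. Neither step changes the delay. ∎

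Let $\Sigma^\nu$ be the system $\Sigma$ with the noisy output map
$$H(x)=\{[Cx+v]_\eta:\|v\|\le\nu\}.$$
The usual stability argument [5], [11] compares $S_\kappa$ with $\Sigma^\nu$ rather than with $\Sigma$. We need only its linear case.

**Proposition 2.** Let $f(x,u)=Ax+Bu$ with $A$ of spectral radius less than one, and let $\Gamma=\sum_{k\ge0}\|A^k\|$. If $\Gamma(1+\|A\|)\kappa\le\nu$, then $S_\kappa\preceq_\nu\Sigma^\nu$.

*Proof.* A run of $S_\kappa$ satisfies $\xi(t+1)=A\xi(t)+Bu(t)+d(t)$ with $u(t)\in U$ and $\|d(t)\|\le(1+\|A\|)\kappa$. Apply the same inputs to a point $x(0)\in\mathcal X_0$ with $[x(0)]_\kappa=\xi(0)$. Then $\|x(t)-\xi(t)\|\le\nu$ for all $t$. Hence $x$ produces in $\Sigma^\nu$ the word of $\xi$. ∎

### C. Linear systems with convex constraints

In this subsection $f(x,u)=Ax+Bu$, the spectral radius of $A$ is less than one, and $\mathcal X_0$ and $U$ are convex. Convex combinations of trajectories are then trajectories. Fix $R\ge1$ with $\|x\|\le R$ on $K$. Our aim is to turn witnesses of $\Sigma^\nu$ into witnesses of $\Sigma$.

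For $j\in[1;p]$ and $k\in[0;n-1]$, let $g_{jk}(u)=(A^kBu)_j$. Call $j$ *driven* if some $g_{jk}$ is not identically zero on $U$. If $j$ is not driven, the Cayley–Hamilton theorem gives $x_j(t)=(A^tx(0))_j$. We can therefore fix $t_*\ge n$ such that, along every trajectory,
$$|x_j(t)|<\eta\qquad\text{for all }t\ge t_*\text{ and all }j\le p\text{ that are not driven}.\tag{3}$$
If $A$ is nilpotent we take $t_*=n$.

The next two lemmas apply in either of the following situations.

- **(N)** $A$ is nilpotent. Every trajectory is then called *admissible*.
- **(I)** The origin is in the relative interior of $U$, and a number $\sigma\in(0,1)$ is given. A trajectory is called *admissible* if it is generated by inputs in $(1-\sigma)U$.

Constants may depend on $\Sigma$, $\eta$ and $\sigma$, but not on the trajectories or their length.

**Lemma 4.** There are $a>0$ and $c_2\ge c_1>0$ with the following property. For every infinite admissible trajectory $\bar x$ there are sequences $\psi,\varphi^0,\varphi^1,\ldots:\mathbb N\to\mathbb R^n$, bounded in norm by $c_2$, such that:

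1. $\bar x+\beta\psi+\sum_s\alpha_s\varphi^s$ is a trajectory for all $\beta,\alpha_s\in[0,a]$.
2. $\varphi^s$ vanishes outside $[s+1;s+n]$, and each $\varphi^s_j(t)$ with $j\le p$ is zero or has modulus at least $c_1$.
3. For each $j\le p$ and $t\in\mathbb N$, at least one of the following holds: some $\varphi^s_j(t)$ is nonzero; $t<t_*$ and $|\psi_j(t)|\ge c_1$; or $[x_j(t)]_\eta$ is the same for all trajectories $x$.

*Proof.* We use the following observation. Let finitely many linear functionals $g_i$ be nonconstant on a compact convex set $Z$. Then there is $c>0$ such that
$$\forall z\in Z\ \ \exists z'\in Z:\qquad |g_i(z'-z)|\ge c\ \text{ for all }i.\tag{4}$$
Indeed, finitely many proper affine subspaces of the affine hull of $Z$ cannot cover $Z$. So the continuous function $z\mapsto\max_{z'}\min_i|g_i(z'-z)|$ is positive on $Z$.

Apply (4) to the set of trajectories on $[0;t_*]$ and to the nonconstant functionals among $x\mapsto x_j(t)$, $j\le p$, $t<t_*$. This gives a trajectory $x'$, which we continue with zero input. Put $\psi=x'-\bar x$. Then property 3 holds for $t<t_*$, and $\bar x+2\beta\psi$ is a trajectory for $\beta\in[0,1/2]$.

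Let $\bar u$ be the input of $\bar x$. Since $0\in U$, a functional $g_{jk}$ is constant on $U$ only if it vanishes there.

In situation (N), use (4) to choose $v_s\in U$ with $|g_{jk}(v_s-\bar u(s))|\ge c$ for every nonconstant $g_{jk}$. Put
$$\varphi^s(t)=A^{t-s-1}B(v_s-\bar u(s))\quad\text{for }t>s,\qquad\varphi^s(t)=0\quad\text{for }t\le s.$$
Property 2 holds because $A^n=0$. For $a\le1/2$, the sequence $\bar x+2\sum_s\alpha_s\varphi^s$ is a trajectory, with inputs $\bar u(s)+2\alpha_s(v_s-\bar u(s))\in U$.

In situation (I), choose $v\in U$ with $g_{jk}(v)\ne0$ for every nonconstant $g_{jk}$. Let $\sum_{i=0}^n\chi_i\zeta^{n-i}$, with $\chi_0=1$, be the characteristic polynomial of $A$. Let $\varphi$ be the response from the zero state to the inputs $\chi_0v,\dots,\chi_nv,0,0,\dots$, extended by zero to negative times. By the Cayley–Hamilton theorem, $\varphi$ vanishes outside $[1;n]$. Put $\varphi^s(t)=\varphi(t-s)$. Property 2 holds because $\varphi$ has finitely many nonzero entries. Adding $2\sum_s\alpha_s\varphi^s$ to $\bar x$ changes each input by a multiple of $v$ of norm at most $2a\|v\|\sum_i|\chi_i|$. For small $a$ this change lies in $\sigma U$. The new input then lies in $(1-\sigma)U+\sigma U=U$.

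In both situations, averaging $\bar x+2\beta\psi$ and $\bar x+2\sum_s\alpha_s\varphi^s$ gives property 1.

Finally, let $t\ge t_*$. If $j$ is driven, take the least $k$ with $g_{jk}$ nonconstant. Then $\varphi_j^{t-k-1}(t)\ne0$. If $j$ is not driven, (3) applies. This proves property 3. ∎

**Lemma 5.** Let $q=2p(n+t_*)+n+3$. There is $c_3>0$ such that the following holds for all $\theta\in(0,1/2]$ and $T\in\mathbb N$. Let $x^0,\dots,x^4$ be admissible trajectories on $[0;T]$. Suppose that, for each $j\le p$ and $t\le T$, the five numbers $x^i_j(t)$ are within distance $c_3\theta^q$ of one $\eta$-interval. Then there are trajectories $\tilde x^0,\dots,\tilde x^4$ with identical quantized outputs on $[0;T]$ and
$$\|\tilde x^i(t)-x^i(t)\|\le2R\theta\qquad\text{for all }i,t.$$

*Proof.* Write $\nu=c_3\theta^q$, with $c_3$ to be chosen. Continue the trajectories with zero input, and let $\bar x$ be their average. Apply Lemma 4 to $\bar x$, reducing $a$ so that $2c_2a\le\eta$. We will take
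$$\tilde x^i=(1-\theta)x^i+\theta(\bar x+\omega),\qquad \omega=\beta\psi+\sum_{s<T}\alpha_s\varphi^s,\qquad\beta,\alpha_s\in[0,a].$$
These are trajectories within $2R\theta$ of the $x^i$. It remains to choose the coefficients.

*Step 1: each output excludes two ranges of magnitudes.* Fix $j\le p$ and $t\le T$. Let $\vartheta$ and $\vartheta+2\eta$ be the ends of the given $\eta$-interval. Let $\ell$ be the difference between the largest and the smallest of the $x^i_j(t)$. Let $I$ be the convex hull of the five numbers $(1-\theta)x^i_j(t)+\theta\bar x_j(t)$.

The average $\bar x_j(t)$ is at distance at least $\ell/5$ from both extreme values. Hence
$$d:=\min I-\vartheta\ \ge\ \theta\ell/5-\nu,$$
and $I$ has length at most $\ell\le5(d+\nu)/\theta$.

Suppose $\vartheta\in I+\theta\omega_j(t)$. Then $-\theta\omega_j(t)\in[d,d+\ell]$. There are two cases.

- If $d<\nu$, then $|d|\le\nu$ and $\ell\le10\nu/\theta$. So $|\omega_j(t)|\le11\nu/\theta^2$.
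- If $d\ge\nu$, then $\ell\le10d/\theta$. So $|\omega_j(t)|\in[r,11r/\theta]$ with $r=d/\theta$.

The threshold $\vartheta+2\eta$ is treated symmetrically. No other threshold can lie in $I+\theta\omega_j(t)$ when $\nu\le\eta$ and $|\omega_j(t)|\le\eta$.

Thus the pair $(j,t)$ determines at most two *excluded ranges* $[r,11r/\theta]$, with $r>0$, independently of $\omega$. The five numbers $\tilde x^i_j(t)$ have the same quantization provided that
$$11\nu/\theta^2<|\omega_j(t)|\le\eta\quad\text{and}\quad|\omega_j(t)|\text{ is in no excluded range of }(j,t).\tag{5}$$

*Step 2: choice of scales.* Put
$$M=\frac{45nc_2}{c_1\theta},\qquad J_k=\Big[\tfrac12c_1aM^{-k},\ 2c_2aM^{-k}\Big].$$
If $J_k$ meets $[r,11r/\theta]$, then $aM^{-k}\in[r/(2c_2),\,22r/(c_1\theta)]$. The ends of this last interval have ratio less than $M$, so this happens for at most one integer $k$. Say that $(j,t)$ *forbids* $k$ if $J_k$ meets one of its excluded ranges. Each pair forbids at most two integers.

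Let $Q=2np+n$ and $Q'=2pt_*+1$. For $s=0,\dots,T-1$ in turn, choose $k_s\in[1;Q]$ that differs from the preceding $n-1$ choices and is not forbidden by any $(j,t)$ with $t\in[s+1;s+n]$. At most $Q-1$ values are ruled out, so this is possible. Choose also $k_*\in[Q+1;Q+Q']$ not forbidden by any $(j,t)$ with $t<t_*$. Set
$$\alpha_s=aM^{-k_s},\qquad\beta=aM^{-k_*}.$$
Since $q=Q+Q'+2$, we can choose $c_3$, independently of $\theta$ and $T$, so that
$$11\nu/\theta^2<\tfrac12c_1aM^{-Q-Q'}.$$

*Step 3: verification.* Fix $(j,t)$. Suppose first that some $\varphi^s_j(t)$ is nonzero. All such $s$ lie in $[t-n;t-1]$, so their exponents $k_s$ are distinct, and they are smaller than $k_*$. Let $k$ be the least of them. The corresponding term of $\omega_j(t)$ has modulus between $c_1aM^{-k}$ and $c_2aM^{-k}$. The other terms, including $\beta\psi_j(t)$, have total modulus at most
$$nc_2aM^{-k-1}\le\tfrac12c_1aM^{-k}.$$
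Hence $|\omega_j(t)|\in J_k$. Since $(j,t)$ does not forbid $k$, condition (5) holds.

Suppose now that all $\varphi_j^s(t)$ vanish. By property 3, either all trajectories have the same quantization at $(j,t)$, or $t<t_*$ and $|\omega_j(t)|=\beta|\psi_j(t)|\in J_{k_*}$. In the latter case (5) holds again. ∎

A witness may contain arbitrarily many runs. The next lemma reduces their number to five. It needs neither (N) nor (I).

**Lemma 6.** Let $\nu>0$, and suppose $\Sigma^\nu$ is not $(F,G)$-diagnosable. For every $\Delta$ there are $T$ and trajectories $x^0,\dots,x^4$ on $[0;T]$ such that:

1. For each $j\le p$ and $t\le T$, the numbers $x_j^i(t)$ are within $2\nu$ of one $\eta$-interval.
2. $x^0$ visits $F$ at a time $\tau\le T-\Delta$.
3. For each $t\in[1;T]$, one of $x^1,\dots,x^4$ is, at every time of $W_\Delta(t)$, within $\nu$ of a point outside $G$.

*Proof.* Take an integer $L\ge\max\{\Delta,2R\Gamma/\nu\}$, and a $3L$-witness $y,x,(z^t)$ of $\Sigma^\nu$ on $[0;T']$. Put $J=\lfloor T'/L\rfloor$, $T=(J-1)L$ and $x^0=x|_{[0;T]}$. Since $T>T'-2L\ge\tau+L$, property 2 holds.

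For $k\in[1;J]$, let $\gamma_k:\mathbb R\to[0,1]$ equal $1$ on $[(k-3)L,(k-1)L]$, equal $0$ outside $((k-4)L,kL)$, and be affine on the two remaining intervals. For $i\in[1;4]$ put
$$\zeta^i(t)=x(t)+\sum_{k\equiv i\ (\mathrm{mod}\ 4)}\gamma_k(t)\big(z^{kL}(t)-x(t)\big),$$
omitting terms of weight zero. At each time at most one term is present. So $\zeta^i(t)$ is a convex combination of $x(t)$ and at most one $z^{kL}(t)$. In particular $\zeta^i(0)\in\mathcal X_0$, and $\zeta^i_j(t)$ is within $\nu$ of the $\eta$-interval centered at $y_j(t)$.

Combine the inputs of these runs with the same weights, obtaining $u^i(t)\in U$. Between times $t$ and $t+1$, at most one weight in the sum changes, and by at most $1/L$. Therefore
$$\|\zeta^i(t+1)-A\zeta^i(t)-Bu^i(t)\|\le2R/L.$$
Let $x^i$ be the trajectory with initial state $\zeta^i(0)$ and input $u^i$. It stays within $2R\Gamma/L\le\nu$ of $\zeta^i$, which proves property 1.

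For $t\in[1;T]$, put $k=\lceil t/L\rceil+1\le J$. On $W_\Delta(t)$ we have $\gamma_k=1$, and $z^{kL}$ avoids $G$. This proves property 3 with $i\equiv k\pmod 4$. ∎

### D. Main result

For $K=[-R,R]^n$ and $\Lambda\in(0,\infty]$, let $\mathcal C_\Lambda$ be the set of continuous maps $K\times U\to K$ that are $\Lambda$-Lipschitz in the state. For $\Lambda=\infty$ no Lipschitz condition is imposed. With the uniform distance, $\mathcal C_\Lambda$ is a complete metric space. For $\Lambda<1$ its members are contractions, hence incrementally stable.

**Theorem 1.** Let Assumption 1 hold.

**i)** If $S_\kappa$ is $(F,G)$-diagnosable with delay $\Delta$, then $\Sigma$ is $(F,G)_\kappa$-diagnosable with delay $\Delta$, by a finite-state diagnoser.

**ii)** The models $S_\kappa$ are complete for $\Sigma$ in each of the following cases.

- **(a)** Fix $\eta$, $\mathcal X_0$, $\Lambda\in(0,\infty]$, a set $U$ without isolated points, and $K=[-R,R]^n$ with $R>0$ not a threshold. Completeness holds, with no increase of the delay, for every $f$ in a residual subset of $\mathcal C_\Lambda$.
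- **(b)** Let $f(x,u)=Ax+Bu$ with $A$ of spectral radius less than one. Let $\mathcal X_0$ and $U$ be convex, with $0\in\mathcal X_0$ and $0$ in the relative interior of $U$. Completeness holds for all $\eta>0$ outside a countable set.
- **(c)** Let $f(x,u)=Ax+Bu$ with $A$ nilpotent, and let $\mathcal X_0$ and $U$ be convex. Completeness holds for every $\eta>0$. Moreover, there is $c>0$, independent of $F$, $G$ and $\varepsilon$, such that for $\varepsilon\le1$ the conclusion of Definition 4 holds for every mesh
$$\kappa\le c\,\varepsilon^{4np+n+3}.$$

*Proof.* (Proof of i).) If $x$ is a trajectory of $\Sigma$, then $[x]_\kappa$ is a run of $S_\kappa$, and by (2) it produces the same word. Use the diagnoser $\mathcal D^*$ of $S_\kappa$, which is finite-state by Proposition 1 and never withdraws an alarm. If $x(\tau)\in F^{-\kappa}$, then $[x(\tau)]_\kappa\in F$, so the alarm is on at time $\tau+\Delta$. If the first alarm is at time $t$, then $[x]_\kappa$ visits $G$ during $W_\Delta(t)$. So $x$ visits $G^{+\kappa}$ during that window.

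(Proof of ii)(a).) We use a closing argument of the kind known from generic shadowing [12]. Let $P_\delta(f)$ have the states, initial states and outputs of $\Sigma$, with $x\to x'$ whenever $\|x'-f(x,u)\|\le\delta$ for some $u\in U$.

Fix a simple triple $(F,G,\varepsilon)$ and a delay $\Delta$. Define two subsets of $\mathcal C_\Lambda$:

- $\mathcal A$ is the set of $f$ such that $P_\delta(f)$ is $(F,G)_\varepsilon$-diagnosable with delay $\Delta$ for some $\delta>0$;
- $\mathcal N$ is the interior of the set of $f$ such that $\Sigma$ is not $(F,G)$-diagnosable with delay $\Delta$.

The set $\mathcal A$ is open, because runs of $P_{\delta/2}(g)$ are runs of $P_\delta(f)$ when $\|g-f\|\le\delta/2$. We show that every $f\notin\mathcal A$ is in the closure of $\mathcal N$.

Let $\delta>0$, and take a $\Delta$-witness for $(F,G)_\varepsilon$ in $P_\delta(f)$. It consists of finitely many finite runs. At all times $t\ge1$, slightly increase each measured coordinate that equals a threshold. This keeps the outputs unchanged, and keeps the states in $K$ because $R$ is not a threshold. Next, slightly move the inputs within $U$, so that all steps of all runs use different inputs. This is possible because $U$ has no isolated points. Make the changes so small that states move by less than $\varepsilon/2$ and each error $x(t+1)-f(x(t),u(t))$ has norm at most $2\delta$.

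By the Tietze extension theorem, there is a continuous $w:U\to[-2\delta,2\delta]^n$ whose value at each of these inputs is the corresponding error. Put
$$g(x,u)=\pi\big(f(x,u)+w(u)\big),$$
where $\pi$ is the coordinatewise projection onto $K$. Since $\pi$ is $1$-Lipschitz, we have $g\in\mathcal C_\Lambda$ and $\|g-f\|\le2\delta$.

The modified runs are trajectories of $g$, and their measured coordinates avoid the thresholds after time $0$. For every $g'$ close enough to $g$, the same initial states and inputs therefore give trajectories with the same outputs, within $\varepsilon$ of the original runs. These form a $\Delta$-witness for $(F,G)$. Thus $g\in\mathcal N$, and $\mathcal A\cup\mathcal N$ is open and dense.

Let $f$ belong to $\mathcal A\cup\mathcal N$ for all simple triples and all $\Delta$. Such $f$ form a residual set. Fix a simple triple, and suppose $\Sigma$ is $(F,G)$-diagnosable with delay $\Delta$. Then $f\in\mathcal A$; let $\delta$ be as in the definition of $\mathcal A$. Given a run $\xi$ of $S_\kappa$, choose $x(t)\in K$ with $[x(t)]_\kappa=\xi(t)$ and $x(0)\in\mathcal X_0$. By uniform continuity of $f$, this is a run of $P_\delta(f)$ once $\kappa$ is small enough, independently of $\xi$. By (2), $S_\kappa\preceq_\kappa P_\delta(f)$. Lemma 2 shows that $S_\kappa$ is $(F,G)_{2\varepsilon}$-diagnosable with delay $\Delta$ for all small $\kappa$. Lemma 3 completes the proof.

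(Proof of ii)(b).) Fix a simple triple $(F,G,\varepsilon)$. Call $\eta$ *bad* if, with this quantization parameter, $\Sigma$ is $(F,G)$-diagnosable but no $\Sigma^\nu$ with $\nu>0$ is $(F,G)_\varepsilon$-diagnosable.

Let $\eta$ be bad and let $0<\sigma\le\sigma_0:=\varepsilon/(3R)$. We claim that $\Sigma$ is not $(F,G)$-diagnosable with parameter $(1-\sigma)\eta$. Take $c_3$ and $q$ from Lemma 5 in situation (I), for this $\sigma$ and the parameter $(1-\sigma)\eta$. Put
$$\theta=\frac{\varepsilon}{6R},\qquad\nu=\min\Big\{\frac{c_3\theta^q}{2},\ \frac\varepsilon3\Big\}.\tag{6}$$
Given $\Delta$, apply Lemma 6 with parameter $\eta$ to the pair $(F,G)_\varepsilon$. Multiply the five trajectories by $1-\sigma$. Since $\mathcal X_0$ is convex and contains $0$, the results are admissible trajectories. At each $(j,t)$ they are within $2\nu$ of one $(1-\sigma)\eta$-interval.

Lemma 5 now gives five trajectories with identical outputs for the parameter $(1-\sigma)\eta$. The displacements due to Lemma 6, the scaling and Lemma 5 add up to at most
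$$\nu+\sigma R+2R\theta\le\varepsilon.$$
So the first trajectory visits $F$ by time $T-\Delta$, and on each window $W_\Delta(t)$ one of the others avoids $G$. This is a $\Delta$-witness. Since $\Delta$ was arbitrary, the claim follows.

In particular $(1-\sigma)\eta$ is not bad. Any two bad values $\eta'<\eta$ thus satisfy $\eta'<(1-\sigma_0)\eta$, so there are countably many. Remove the bad values of all simple triples.

For a remaining $\eta$ and any simple triple, $(F,G)$-diagnosability of $\Sigma$ implies $(F,G)_\varepsilon$-diagnosability of some $\Sigma^\nu$. We may decrease $\nu$ so that $\nu\le\varepsilon$. By Proposition 2 and Lemma 2, $S_\kappa$ is $(F,G)_{2\varepsilon}$-diagnosable for all small $\kappa$. Lemma 3 completes the proof.

(Proof of ii)(c).) Let $F,G$ be arbitrary and $\varepsilon\le1$. Take $c_3$ and $q=4np+n+3$ from Lemma 5 in situation (N), and define $\theta,\nu$ by (6). If $\Sigma^\nu$ is not $(F,G)_\varepsilon$-diagnosable, then Lemmas 6 and 5 give a $\Delta$-witness for $(F,G)$ in $\Sigma$ for every $\Delta$. The argument is that of case (b) without the scaling, since all trajectories are admissible.

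Hence, if $\Sigma$ is $(F,G)$-diagnosable, then $\Sigma^\nu$ is $(F,G)_\varepsilon$-diagnosable. By Proposition 2 and Lemma 2, $S_\kappa$ is then $(F,G)_{2\varepsilon}$-diagnosable whenever $\Gamma(1+\|A\|)\kappa\le\nu$. Since $\nu$ is at least a constant multiple of $\varepsilon^q$, replacing $\varepsilon$ by $\varepsilon/2$ gives the statement. ∎

In the terms of [4], Theorem 1 gives a necessary and sufficient test for diagnosability with some slack in the two sets, however small.

**Corollary 1.** Suppose the models $S_\kappa$ are complete for $\Sigma$. For $F\subseteq\mathbb R^n\setminus\mathcal X_0$ and $\rho>0$, the following are equivalent, and they imply that $\Sigma$ is $(\rho,F)$-diagnosable:

1. $\Sigma$ is $(F^{+r},F^{+(\rho-r)})$-diagnosable for some $r\in(0,\rho]$.
2. $S_\kappa$ is $(F^{+2\kappa},F^{+(\rho-2\kappa)})$-diagnosable for some mesh $\kappa\le\rho/2$.

*Proof.* Statement 2 implies statement 1 with $r=\kappa$, by Theorem 1 i). For the converse, apply completeness with $\varepsilon=r/2$ and take $\kappa\le r/4$ small enough. The last assertion follows from monotonicity in the two sets. ∎

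**Remark 1.** The exceptional sets in cases (a) and (b) do not depend on $F$, $G$ or $\varepsilon$. In cases (b) and (c), the delay of the model may exceed that of $\Sigma$.

We finish by showing that incremental stability alone cannot support such a theorem, for any computable choice of models. Consider deterministic three-counter machines started with zero counters. The set of machines whose third counter stays bounded is $\Sigma^0_2$-hard. Indeed, finiteness of a recursively enumerable set is a $\Sigma^0_2$-complete property of its index [13], and two counters suffice to enumerate the set [14] while the third counts its elements. Thus neither this set of machines nor its complement is recursively enumerable.

The proof below uses a standard affine encoding of counters; see [15] for such simulations. Nonconvex input sets were used in [16] to prove undecidability of exact reachability for linear systems.

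**Theorem 2.** There are rational matrices $A,B$ and a rational point $x_0$, with $n=17$, $m=13$, $p=11$, $A^2=0$ and $\|A\|=1/4$, for which the following holds. From a three-counter machine $\mathcal M$ and an integer $N\ge1$ one can compute a finite union $U\ni0$ of rational polytopes, with this property. Let $\eta\in(1,2)$, and let each of $F$ and $G$ contain $\{x:x_{17}=N\}$ and be disjoint from $\{x:x_{17}=0\}$. Then the system with $f(x,u)=Ax+Bu$ and $\mathcal X_0=\{x_0\}$ is $(F,G)$-diagnosable if and only if the third counter of $\mathcal M$ stays bounded.

*Proof.* Extend $\mathcal M$ by a new control state whose only instruction decrements the third counter, if it is positive, and stays in that state. From every old control state, allow a *marked* jump to the new one. After a marked jump with third counter $k$, exactly $k$ further steps are possible.

Label the control states by distinct rationals in $[0,1]$, the initial one by $0$. Encode a configuration by
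$$(\text{label},\,2^{-k_1},\,2^{-k_2},\,2^{-k_3})\in[0,1]^4,$$
so that the initial code is $a_0=(0,1,1,1)$. A counter is zero when its coordinate is $1$, and positive when its coordinate is at most $1/2$. Increments halve the coordinate and decrements double it. So each branch $e$ of an instruction gives a rational polytope $P_e\subseteq[0,1]^8$ with this property: if $a$ is a code, then $(a,a')\in P_e$ exactly when $e$ is enabled and $a'$ is the resulting code.

Write $u=(b,g,h,c,c',a,a')$ with $a,a'\in\mathbb R^4$. The set $U$ consists of the origin and the following inputs.

- *Reference inputs:* $b=0$, $g\in\{1,2\}$, $h=0$, $c=5/2$, $c'=0$ and $a=a'=0$.
- *Machine inputs*, for each $e$: $b=1$, $c=c'\in[1,2]$ and $(a,a')\in P_e$, with $(g,h)=(2,N)$ if $e$ is marked and $(g,h)=(1,0)$ otherwise.

Write $x=(x_1,x_2,x_3,x^+,x^-,s,r,x_{17})$ with $x^\pm,r\in\mathbb R^4$. With $\mathbf 1=(1,1,1,1)$, the dynamics are
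$$\begin{aligned}
x_1(t+1)&=2b(t)-s(t)/4, & s(t+1)&=8b(t),\\
x_2(t+1)&=4g(t), & r(t+1)&=2a'(t),\\
x_3(t+1)&=-c'(t), & x_{17}(t+1)&=h(t),\\
x^\pm(t+1)&=c(t)\mathbf 1\pm\big(a(t)/2-r(t)/4\big).
\end{aligned}$$
Then $A^2=0$ and $\|A\|=1/4$. The point $x_0$ has $s=4$, $r=2a_0$ and all other coordinates zero. With the convention $a'(-1)=a_0$,
$$x^\pm(t+1)=c(t)\mathbf 1\pm\tfrac12\big(a(t)-a'(t-1)\big).$$

For $\eta\in(1,2)$, the outputs have three properties.

- The value $x_1(1)=\pm1$ is quantized to $0$. For $t\ge1$, the quantization of $x_1(t+1)$ determines $b(t)-b(t-1)$.
- The quantization of $x_2(t+1)$ determines $g(t)$.
- After a reference input, $x_3=0$ and all entries of $x^\pm$ lie in $[2,3]\subset[\eta,3\eta)$. A machine input gives the same quantization of $x_3$ and $x^\pm$ if and only if
$$c(t)=\eta\quad\text{and}\quad a(t)=a'(t-1).\tag{7}$$
Indeed, $x_3$ forces $c(t)\le\eta$, while $x^\pm$ force $c(t)\ge\eta+\tfrac12\|a(t)-a'(t-1)\|$. The converse is immediate.

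Suppose the third counter is unbounded. For any $\Delta$, take a computation with at least $\Delta$ steps after a marked jump, and follow it by machine inputs with $c=\eta$. The trajectory visits $F$ just after the jump. Reference inputs with the same values of $g$ give the same outputs and never visit $G$. This is a $\Delta$-witness.

Suppose the third counter is bounded by $k$, and that there is a $\Delta$-witness with $\Delta=k+1$. Let $x(\tau)\in F$ and put $z=z^{\tau+\Delta}$. Then $\tau\ge1$, and the input of $x$ at time $\tau-1$ is marked. At that time the input of $z$ has $g=2$, and it has $h=0$ because $z(\tau)\notin G$. So it is a reference input.

By the first property, the values of $b$ for $x$ and $z$ differ by $1$ throughout $[0;\tau+\Delta-1]$. Thus $x$ uses only machine inputs there. By the second property, $z$ never uses the zero input, so it uses only reference inputs. By (7), the inputs of $x$ describe a computation with $k+1$ steps after a marked jump. This is impossible, and Lemma 1 completes the proof. ∎

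**Remark 2.** These systems satisfy all the assumptions of [4], with $V(x,x')=\|x-x'\|$. Fix a rational $\eta\in(1,2)$ and any loss $\varepsilon>0$. Take $N>2\varepsilon$ and $F=\{x:x_{17}\ge N/2\}$. Each system is then either $(F,F)$-diagnosable or not even $(F,F)_\varepsilon$-diagnosable, and neither alternative is semidecidable. Hence no sound, effectively checkable class of certificates covers all instances of either alternative. This applies to symbolic models and to barrier certificates alike.

For these systems $K$ can be a large rational cube, and $S_\kappa$ is computable by linear programming. By Proposition 1 and Theorem 1 i), the models must fail to be complete for some $\mathcal M$. So convexity of $U$ cannot be dropped from case (c). Adding an unused input in $[0,1]$ removes the isolated points of $U$, so case (a) does not extend to all contractions.

**Remark 3.** In case (c), the same two alternatives can be distinguished by an algorithm when $A,B,\eta,\varepsilon$ are rational, $\mathcal X_0,U$ are rational polytopes and $F$ is a rational polyhedron. For $K$ take the reachable set, which is a finite union of polytopes. A constant in (4) can be found by trying $c=1,1/2,1/3,\dots$, since (4) is a sentence of linear real arithmetic. The mesh bound in Theorem 1 is therefore computable. Assuming $\varepsilon\le1$, as we may, choose a mesh $\kappa\le\varepsilon/2$ that meets this bound for the loss $\varepsilon/2$. Then test $S_\kappa$ for $(F,F)_{\varepsilon/2}$-diagnosability by Proposition 1.

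## V. Conclusions

Approximate bisimulation does not preserve approximate diagnosability under a fixed quantizer, and under incremental stability alone the property is undecidable for any loss of accuracy. Under the conditions of Theorem 1, symbolic models that refine the quantizer nevertheless give a two-way test with arbitrarily small loss. This covers generic nonlinear systems and two classes of linear systems with convex constraints. We leave open whether exceptional values of $\eta$ actually occur in case (b), and whether case (a) holds in smooth topologies.
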